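# Thresholds for Privacy Preserving Neutralisation of Path Bias Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a path bias attack, corrupt relays break the routes they cannot compromise, so that clients retry on routes they can. We ask when an anonymity network can make this attack worthless. A route is compromised when its $k$ critical relays are all corrupt, and a fixed adversary holds at most a fraction $f$ of the bandwidth in each position. The network receives client reports of failed routes, a bounded number of them false, but is never told which relay caused a failure. Our main result is that for $f\le 1/5$ and every $k$, differentially private route selection can hold any dropping strategy to the passive compromise rate $f^k$ while the failure rate tends to zero. The standard elimination argument needs $f<1/k$. For $f>1/4$ and large $k$, no scheme achieves this on every network against an adversary who sees the routes. Against that adversary, $1/k$ is the exact threshold for the stronger goal of holding each attacker to its own passive rate. For Tor, both thresholds equal $1/2$. The guarantees concern aggregate traffic, and the cost of the main construction is exponential in $k$.

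**Keywords:** anonymous communication, selective denial of service, differential privacy

## 1 Introduction

An adversary with a fraction $f$ of Tor's guard and exit bandwidth passively observes both ends of a fraction $f^2$ of the circuits. In a mix network with $k$ hops, it owns a fraction $f^k$ of the routes. Borisov *et al.* [2] showed that these figures fail when corrupt relays drop traffic selectively. If every partly corrupt mix route is broken, the compromised share of the survivors is
$$\frac{f^k}{f^k+(1-f)^k}.$$
This exceeds $f^k$ by a factor exponential in $k$. In Tor, where clients keep their guard, the share can approach $f$.

Watson, Mediratta, Elahi and Sarkar [24] showed how to detect the attack in Tor from differentially private counts. Their scheme raises an alarm and leaves the response to an operator. Choosing a response is difficult, because a failed route does not reveal its culprit. If all its relays are penalised, one corrupt relay can damage $k-1$ honest ones. This is the *creeping death* attack of Dingledine and Syverson [12].

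**Our Contributions.** We study when some response restores the passive rate against every dropping strategy. *Neutralisation* holds the adversary to $f^k$. *Strong neutralisation* holds it to the passive rate of the relays it actually owns. Both require that almost all attempts succeed.

| Goal | Possible privately on every network | Impossible on some network |
|---|---|---|
| Neutralisation | $f\le 1/5$, every $k$ | $f>1/4$, large $k$ |
| Strong neutralisation | $f<1/k$ | $f>1/k$ |
| Either goal in Tor ($k=2$) | $f<1/2$ | $f\ge 1/2$ |

The positive results assume a fixed set of relays, a fixed corrupt subset, and client failure reports of which boundedly many are false. The negative results assume that the adversary sees the route of each attempt.

The first row is the main result. It rests on an inequality (Theorem 8) with the following consequence. For any distribution over adversaries with $f\le1/5$, some route is entirely honest with positive probability and entirely corrupt with probability at most $f^k$. We turn this into two private algorithms. One solves a linear program over all routes. The other takes exponential time, but for fixed $k$ needs a number of attempts polynomial in the number of relays, with degree independent of $k$. We do not close the gap between $1/5$ and $1/4$.

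For Tor, one noisy counter per relay suffices. That scheme tolerates any fraction below one of corrupt middle relays, and clients change guards only a bounded number of times on average.

**Motivations.** Designers lengthen routes to make $f^k$ small, typically for a constant such as $f=1/5$ [19]. A defence that needs $f<1/k$ loses its guarantee as routes grow. Our result shows that this conflict is not inherent, even when failures cannot be attributed.

## 2 Background

### 2.1 Anonymous Communication Networks

A network has $k\ge2$ *critical positions*. Position $i$ has a finite set $V_i$ of relays and a bandwidth distribution $\mu_i$ of full support. A relay serving in several positions is treated as several relays. We write $N=\sum_i|V_i|$, $V=\prod_iV_i$ and $\mu=\prod_i\mu_i$, and use $\mu(v)$ for the weight of a single relay. A *route* is an element $T\in V$.

In a mix network every hop is critical. In Tor the critical positions are the guard and the exit. Middle relays are treated in Section 5.2.

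### 2.2 Differential Privacy

The input to our schemes is a stream of reports divided into $\tau$ epochs.

**Definition 1** (Differential Privacy [13]). *A scheme is $\epsilon$-differentially private if adding or removing one report changes the probability of any event about its whole published output by a factor of at most $e^\epsilon$.*

We use the binary tree mechanism [4, 14]. Put $\ell=\lfloor\log_2\tau\rfloor+1$.

**Lemma 2** (Private Counters). *Suppose each report increments at most $\Delta$ of $M$ counters by one. All running totals can be published after every epoch with $\epsilon$-differential privacy so that, with probability at least $1-\beta/2$, every error is at most $\Delta\ell^2\ln(4M\tau/\beta)/\epsilon$.*

*Proof.* Add $\mathrm{Lap}(\Delta\ell/\epsilon)$ noise to each counter's increment over each dyadic interval of epochs. An epoch lies in at most $\ell$ intervals, which gives privacy. A running total is a sum over at most $\ell$ intervals. A union bound over the fewer than $2M\tau$ noise variables gives the error. □

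### 2.3 Related Work

#### 2.3.1 Detection

Watson *et al.* [24] bound the sample size of a private test for excess guard–exit traffic. Danner *et al.* [8] identify all corrupt relays with linearly many probes, provided the attacker kills every circuit that it touches but does not control. Das and Borisov [9] filter circuits by probing from the client, and MixTom [21] uses probes to locate malicious mixes. We bound the yield of arbitrary dropping strategies, including those under which identification is impossible.

#### 2.3.2 Reputation and Elimination

Cao and Green [3] recently demonstrated framing attacks on the reputation system of Nym. Miranda [20] and the protocol of Diaz, Halpin and Kiayias [11] limit framing by attributing losses to individual links, using receipts or opened measurement packets. We assume no attribution.

Discarding a group known to contain a cheater is the player elimination technique of Hirt, Maurer and Przydatek [18]. For groups of size $k$ it preserves the corrupt fraction when $f<1/k$. Our basic algorithm is a fractional, private form of this idea. We know of no earlier method that attains $f^k$ from unattributed failures with $f$ independent of $k$.

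#### 2.3.3 Techniques

Christiano [5] builds manipulation-resistant reputation systems from online learning. There the payoffs are observed, whereas compromise is never observed here. The polytope of Section 6 is a relaxation in the style of Sherali and Adams [23]. We prove its inequality one coordinate at a time, as is usual for reverse hypercontractivity [22].

## 3 Threat Model

The adversary owns fixed sets $A_i\subseteq V_i$ with $\mu_i(A_i)\le f$, where $0<f<1$. A route is *compromised* if $T_i\in A_i$ for all $i$, and *clean* if this holds for no $i$. For a distribution $P$ on routes, $P(A)$ denotes the probability of compromise. The passive rate is $p_A=\prod_i\mu_i(A_i)\le f^k$.

There are $\tau$ epochs of $b$ attempts each, so $n=b\tau$ attempts in all. Epoch $t$ runs as follows:

1. The scheme publishes a distribution $P_t$, and the attempts draw their routes independently from it.
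2. The adversary sees the history and these routes. It makes any attempts of its choice fail, except clean ones.
3. The client of each failed attempt reports its route.

We also allow up to $B$ *false reports* in total. These are failures of clean attempts and forged reports, placed adversarially. The scheme knows $f$, $B$, $b$ and $\tau$.

Let $S$ count the successful attempts, and $X$ those that are successful and compromised.

**Definition 3** (Neutralisation). *Path bias can be neutralised on a network if, for $B=0$ and every $\delta>0$, some scheme with some $b$ and $\tau$ ensures*
$$\mathbb E S\ge(1-\delta)n\qquad\text{and}\qquad\mathbb EX\le(1+\delta)f^k\,\mathbb ES$$
*against every adversary. It can be strongly neutralised if this holds with $p_A$ in place of $f^k$.*

The definition asks for neither privacy nor tolerance of false reports. Our schemes provide both.

## 4 The Path Bias Attack

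We first show what an attacker can gain against any defence.

**Theorem 4.** *In each case below there is a network, with equal bandwidths, on which the stated goal is impossible.*

1. *Strong neutralisation, for $f>1/k$.*
2. *Neutralisation, for $f\ge1/2$.*
3. *Neutralisation, for $1/4<f<1/2$ and $k\ge k_0(f)$. Here every scheme has an adversary with $\mathbb EX\ge e^{ck}f^k\,\mathbb ES$, where $c=c(f)>0$.*

The proof is in Appendix A.1. Each attack breaks a fixed set of routes that many different adversaries could have broken, so the reports do not distinguish between them. In part 3 this set comes from a random code. Every surviving route must avoid some codeword, and the adversary exploits that constraint when placing its remaining bandwidth.

## 5 Neutralisation Scheme

**Overview.** Each report removes the same small weight from all $k$ relays that it names. Unless the report is false, the adversary pays at least a $1/k$ share of this loss. When $f<1/k$, that exceeds its share of the network.

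### 5.1 Basic Algorithm

Fix $\delta,\beta\in(0,1)$ and set
$$\gamma=1-kf,\qquad L=\ln\frac{4N\tau}{\beta},\qquad R=\frac{k\ell^2L}{\epsilon},$$
$$K=B+b+N(2R+L),\qquad\eta=\frac{\gamma\delta}{2kK}.$$
Let $c_t(v)$ count the reports before epoch $t$ that contain relay $v$. In epoch $t$:

1. Obtain estimates $\tilde c_t(v)$ from Lemma 2, with $\tilde c_1=0$. Put $\hat c_t(v)=\max_{s\le t}\tilde c_s(v)$.
2. Set $w_t(v)=\max\{0,\ \mu(v)-\eta\hat c_t(v)\}$.
3. Let $P_t$ choose each position independently, in proportion to $w_t$. If all weights in $V_i$ vanish, use $\mu_i$.

**Theorem 5.** *Let $f<1/k$. The basic algorithm is $\epsilon$-differentially private. Against any adversary, with probability at least $1-\beta$:*

- *$P_t(A)\le(1+\delta)p_A$ in every epoch;*
- *each relay $v$ is always chosen with probability at most $2\mu(v)/\gamma$;*
- *at most $3kK/(\gamma\delta)$ attempts fail in total.*

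*Proof.* Privacy follows from Lemma 2. A binomial variable of mean $m$ exceeds $2m+L$ with probability at most $e^{(e-1)m-2m-L}\le e^{-L}$. So with probability at least $1-\beta$, for all $t$ and $v$, we have $|\hat c_t(v)-c_t(v)|\le R$ and
$$\#\{\text{attempts through }v\text{ in epoch }t\}\le2bP_t(v)+L,\tag{1}$$
where $P_t(v)$ is the probability of choosing $v$. Assume these events.

Let $y_t$ count the failed non-clean attempts before epoch $t$, and $y_t(v)$ those through $v$. We prove by induction that
$$\eta y_t(v)\le\mu(v)+\eta(R+L)\quad\text{for all }v.\tag{2}$$
This is clear for $t=1$. Suppose it holds for $t$.

The weight removed from $v$ is $u(v)=\min\{\mu(v),\eta\hat c_t(v)\}$. By (2), $u(v)\ge\eta(y_t(v)-R-L)$. Put $d=\sum_iu(A_i)\le kf$. Every non-clean route contains a corrupt relay, so $d\ge\eta y_t-\eta N(R+L)$. Each report names one relay of $V_i$, so $u(V_i)\le\eta(y_t+B+NR)$. The remaining weight $W_i=w_t(V_i)$ therefore satisfies
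$$W_i\ge1-d-\eta K\ge(1-d)\Big(1-\frac{\delta}{2k}\Big)\ge\frac\gamma2.\tag{3}$$

If $w_t(v)=0$, then $y_{t+1}(v)=y_t(v)$. Otherwise $\eta y_t(v)\le\mu(v)-w_t(v)+\eta R$. By (1), (3) and $4b\eta\le\gamma$, epoch $t$ adds at most $w_t(v)+\eta L$ to the left side. This proves (2) for $t+1$.

The load bound follows from (3). The AM–GM inequality and $kf<1$ give
$$\prod_iw_t(A_i)\le p_A\prod_i\Big(1-\frac{u(A_i)}f\Big)\le p_A\Big(1-\frac d{kf}\Big)^k\le p_A(1-d)^k.$$
Dividing by $\prod_iW_i$ yields $P_t(A)\le p_A(1-\delta/2k)^{-k}\le(1+\delta)p_A$.

Finally, sum (2) over the corrupt relays at $t=\tau+1$ and add the clean failures. At most $1/\eta+K\le3kK/(\gamma\delta)$ attempts fail. □

For fixed $b$ and $B$, the failure bound grows only polylogarithmically in $\tau$. Taking $\beta\le\delta\min_T\mu(T)$ and $\tau$ large gives strong neutralisation, after rescaling $\delta$.

### 5.2 System Design

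**Aggregation.** We assume that only the noisy counters are revealed. Clients can submit reports by additive secret sharing with validity proofs, as in Prio [6]. The bound $B$ requires some limit on reports from hostile clients.

**Middle relays and benign failures.** In Tor, let an attempt consist of up to $m$ tries with the same guard and exit and a fresh middle. It fails only if all its tries fail. Suppose each try on a clean guard–exit pair succeeds with conditional probability at least $\sigma>0$. With $m=\lceil\ln(n/\beta)/\sigma\rceil$, no clean attempt fails, except with probability $\beta$. For example, if a fraction $f'<1$ of middle bandwidth is corrupt and honest circuits fail independently with probability $\xi<1$, then $\sigma=(1-f')(1-\xi)$.

**Persistent guards.** Suppose $b$ clients each make one attempt per epoch. A *ticket* is a pair $(v,U)$, with $v\sim\mu_1$ and $U$ uniform in $[0,\mu(v)]$. It is *valid* in epoch $t$ if $U<w_t(v)$. A client keeps guard $v$ while its ticket is valid, and otherwise draws tickets until it has a valid one. The other positions are chosen as before.

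**Theorem 6.** *Let $f<1/k$, $\delta\le1/10$, $\Gamma=\lceil8b/\gamma\rceil$ and $\lambda=(C/\delta)\ln(N\Gamma\tau/\beta)$, for a large absolute constant $C$. Suppose $b\ge N\lambda/\delta$, and use $K=B+b+N(2R+\lambda)$. With probability at least $1-\beta$:*

- *at most $3kK/(\gamma\delta)$ attempts fail;*
- *at most $\Gamma$ tickets are ever drawn;*
- *in every epoch, given the history and the guards, the expected compromised fraction is at most $(1+5\delta)p_A+N\lambda/b$.*

The proof is in Appendix A.1.

### 5.3 Security

Privacy holds for each report over the whole run. A client with $r$ reports has privacy parameter $r\epsilon$.

The compromise bounds concern aggregate traffic, and an adversary may still concentrate its failures on one victim. Honest relays may lose weight. We do not analyse guard discovery or the quality of mixing at honest relays.

## 6 Enhanced Algorithm

When $f>1/k$, the adversary pays less than its share under equal penalties. We therefore choose the whole route jointly, in view of all adversaries consistent with the reports. Throughout this section,
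$$f\le1/5,\qquad\theta=2/5,\qquad q=(1-f)^k.$$
Expectations of functions on $V$ are under $\mu$ unless marked otherwise.

### 6.1 Relating Clean and Compromised Routes

Let $E_j$ average a function on $V$ over coordinate $j$, and put
$$J_j=\frac{E_j-f\cdot\mathrm{Id}}{1-f}.$$
These operators all commute, and $E_jJ_j=E_j$. For $I\subseteq[k]$, write $E_I$ and $J_I$ for the products over $j\in I$. Define the polytope
$$\mathcal F=\{F:V\to\mathbb R\ \mid\ \mathbb EF=1\text{ and }J_IF\ge0\text{ for all }I\subseteq[k]\}.$$
It is compact, since $I=\emptyset$ gives $F\ge0$.

For $F\in\mathcal F$, put $G=J_{[k]}F$ and $g_F=qG$. Whenever $W\ge0$,
$$J_jW\le E_jW/(1-f).\tag{4}$$
Applying (4) to each coordinate in turn gives $0\le g_F\le1$. Also $\mathbb Eg_F=q$.

Each adversary gives a point of $\mathcal F$. Let $a_i:V_i\to[0,1]$ equal $1$ on $A_i$ and be constant elsewhere, with mean exactly $f$. Set $F_A(T)=\prod_i(a_i(T_i)/f)$. The operator $J_i$ replaces the factor $a_i/f$ by $(1-a_i)/(1-f)$, so $F_A\in\mathcal F$. Write $g_A=g_{F_A}=\prod_i(1-a_i)$. Then, for every distribution $P$,
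$$P(A)\le f^k\,\mathbb E_PF_A,\qquad\text{and}\qquad g_A(T)=0\text{ unless }T\text{ is clean}.\tag{5}$$

For a mixture of adversaries, $f^kF(T)$ thus bounds the probability of compromise from above, and $g_F(T)$ bounds the probability of being clean from below. We seek routes with $F\le1$ on which $g_F$ is not too small.

**Lemma 7.** *Let $r,y\ge0$ be random variables of mean $1$, with $y\le5/4$. Let $0\le\rho\le1/4$, and suppose $s=1-\rho(r-1)\ge0$. Then $\mathbb E(ry)^\theta\le\mathbb Es^\theta$.*

*Proof.* Define
$$\Psi(r,y)=1+\theta(r-1)+\theta(y-1)-(ry)^\theta,\qquad\Delta(s)=1+\theta(s-1)-s^\theta.$$
All three variables have mean $1$, so it suffices to prove $\Psi(r,y)\ge\Delta(s)$ pointwise.

*Case $r\le4$.* Put $t=r^{1/3}\in[0,1.6]$. Weighted AM–GM gives $(ry)^\theta\le\frac25y+\frac35t^2$. Hence
$$\Psi\ge\frac{1+2t^3-3t^2}{5}=\frac{(t-1)^2(2t+1)}5.$$
The geometric mean dominates the harmonic mean, so $s^\theta\ge s/(\theta+(1-\theta)s)$. Since $s\ge1/4$,
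$$\Delta(s)\le\frac{\theta(1-\theta)(s-1)^2}{\theta+(1-\theta)s}\le\frac3{110}(t^3-1)^2.$$
It remains to check that $3(t^2+t+1)^2\le22(2t+1)$. The left side is convex and the right side is linear, so the endpoints suffice. At $t=0$ we have $3\le22$. At $t=1.6$ the left side is below $80$ and the right side is $92.4$.

*Case $r\ge4$.* Here $\Psi$ decreases in $y$ on $[0,5/4]$, so
$$\Psi\ge0.7+0.4r-(5r/4)^\theta.\tag{6}$$
We have $6.25^\theta<2.1$, because $6.25^2<40<2.1^5$. Also $\Delta$ decreases on $[0,1]$.

For $r\le5$, (6) gives $\Psi\ge0.4r-1.4$. Put $s_0=(5-r)/4\le1/4$. Then $s_0\le s\le1$ and $s_0^\theta\ge\sqrt{s_0}\ge2s_0$, so
$$\Delta(s)\le\Delta(s_0)\le0.6-1.6s_0=0.4r-1.4.$$
For $r\ge5$, the right side of (6) increases in $r$. Hence $\Psi\ge0.6=\Delta(0)\ge\Delta(s)$. □

The lemma extends to any number of coordinates with no loss.

**Theorem 8.** *For $f\le1/5$, every $k$ and every $F\in\mathcal F$,*
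$$\mathbb E\big[F^{2/5}G^{2/5}\big]\le\mathbb E\big[G^{2/5}\big].$$

*Proof.* For $0\le j\le k$, put
$$\Phi_j=\mathbb E\big[(J_{[j]}F\cdot E_{[j]}G)^\theta\big].$$
Then $\Phi_0$ is the left side. Since $\mathbb EG=1$, $\Phi_k$ is the right side. We show that $\Phi_{j-1}\le\Phi_j$.

Let $Z=J_{[j-1]}F$ and $Y=E_{[j-1]}G$, and fix all coordinates except $j$. It suffices to prove
$$E_j(ZY)^\theta\le E_j(J_jZ\cdot E_jY)^\theta.\tag{7}$$
If $E_jZ=0$ or $E_jY=0$, both sides vanish. Otherwise put
$$r=\frac Z{E_jZ},\qquad y=\frac Y{E_jY},\qquad s=\frac{J_jZ}{E_jZ}.$$
Then $s=1-\rho(r-1)$ with $\rho=f/(1-f)\le1/4$. All three are nonnegative because $F\in\mathcal F$.

Moreover $Y=J_jW$ for $W=E_{[j-1]}J_{[k]\setminus\{j\}}F\ge0$, and $E_jW=E_jY$. So (4) gives $y\le1/(1-f)\le5/4$. Lemma 7 now gives (7). □

This yields a selection rule: weight routes by $g_F^{2/5}$, then keep the two fifths of that weight on which $F$ is smallest.

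**Lemma 9.** *For every $F\in\mathcal F$ there is a distribution $P$ on routes such that*

1. $\mathbb E_PF\le1$;
2. $P(T)\le\mu(T)g_F(T)^\theta/(\theta q)$ *for every route $T$;*
3. $P(v)\le\frac{25}8\mu(v)$ *for every relay $v$.*

*Proof.* Let $Q$ be proportional to $\mu g_F^\theta$. Theorem 8 says that $\mathbb E_QF^\theta\le1$. Split $Q$ at a $\theta$-quantile $z$ of $F$, dividing an atom if necessary. This gives $Q=\theta P+(1-\theta)P'$, with $F\le z$ on the support of $P$ and $F\ge z$ on that of $P'$.

Put $m=\mathbb E_PF$. If $z=0$, then $m=0$. Otherwise weighted AM–GM gives
$$1\ge\mathbb E_QF^\theta\ge\theta mz^{\theta-1}+(1-\theta)z^\theta\ge m^\theta.$$
This proves part 1. Part 2 follows from $P\le Q/\theta$ and $\mathbb Eg_F^\theta\ge\mathbb Eg_F=q$.

For part 3, condition $Q$ on all coordinates except $i$. Its density relative to $\mu_i$ is $y^\theta/E_iy^\theta$, where $y=G/E_iG$ has mean $1$ and is at most $5/4$ by (4). Since $y^\theta\ge(5/4)^{\theta-1}y$, this density is at most $5/4$. Now use $P\le Q/\theta$. □

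### 6.2 Differentially Private Route Selection

Fix $\delta,\beta\in(0,1)$ and set
$$R'=\frac{\ell^2}{\epsilon}\ln\frac{4|V|\tau}\beta,\qquad H=(B+1)(\theta q\delta)^{-5/2}.$$
Let $c_t(T)$ count the reports of route $T$ before epoch $t$. In epoch $t$:

1. Obtain $\tilde c_t(T)$ from Lemma 2 and put $z_t(T)=\max\{0,\tilde c_t(T)-R'\}$. Call $T$ *heavy* if $z_t(T)>H\mu(T)$.
2. Let $\mathcal F_t=\{F\in\mathcal F:\sum_Tz_t(T)g_F(T)\le B\}$.
3. Let $\mathcal P_t$ consist of the distributions that give heavy routes total mass at most $\delta$ and satisfy part 3 of Lemma 9.
4. Publish a $P_t\in\mathcal P_t$ with $\mathbb E_{P_t}F\le1$ for all $F\in\mathcal F_t$. If $\mathcal F_t$ is empty, publish $\mu$.

**Theorem 10** (Main Theorem). *Let $f\le1/5$ and let $k$ be arbitrary. The algorithm is well defined and $\epsilon$-differentially private, and it never chooses a relay $v$ with probability above $\frac{25}8\mu(v)$. Against any adversary, with probability at least $1-\beta$,*
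$$P_t(A)\le f^k\quad\text{in every epoch.}$$
*The expected number of failed attempts is at most*
$$(\delta+\beta)n+H+|V|(2R'+b).$$

*Proof.* We first show that step 4 is feasible. Take $F\in\mathcal F_t$ and the distribution $P$ of Lemma 9. By the definition of heavy routes, $\mathbb E[g_F\mathbf 1_{\rm heavy}]\le B/H$. Part 2 of the lemma and Jensen's inequality give
$$P(\text{heavy})\le\frac{(B/H)^\theta}{\theta q}\le\delta.$$
So every $F\in\mathcal F_t$ has some $P\in\mathcal P_t$ with $\mathbb E_PF\le1$. Both sets are compact and convex, and $\mathbb E_PF$ is bilinear. The minimax theorem gives a single $P_t$ that works for all $F\in\mathcal F_t$.

Privacy follows from Lemma 2, and the load bound holds by construction.

With probability at least $1-\beta$, we have $c_t-2R'\le z_t\le c_t$ throughout. Assume this event. By (5), only false reports contribute to $\sum_Tc_t(T)g_A(T)$, and each contributes at most $1$. Hence $F_A\in\mathcal F_t$, and (5) gives $P_t(A)\le f^k$.

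On the same event, consider a route $T$ and the last epoch $t$, if any, in which it is not heavy. Up to the end of that epoch, it fails at most
$$c_t(T)+b\le H\mu(T)+2R'+b$$
times. Summing over $T$ bounds the failures on routes that are not heavy when drawn.

In epochs with $\mathcal F_t\ne\emptyset$, the expected number of attempts on heavy routes totals at most $\delta n$. The exceptional event contributes at most $\beta n$. □

Fix $b$ and let $\tau\to\infty$, with $\delta$ and $\beta$ tending slowly to zero. Whenever $B=o(n)$, the failure rate tends to zero. In particular, path bias can be neutralised on every network when $f\le1/5$.

### 6.3 Overhead Costs

By duality, step 4 is a linear program of size polynomial in $2^k|V|$. The failure bound also involves $|V|$, which can be as large as $(N/k)^k$. We can remove this dependence from the number of attempts by accepting exponential running time and a guarantee averaged over epochs.

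**Theorem 11.** *Let $f\le1/5$, $\delta\in(0,1)$, $\Lambda=\delta^{-1}(\theta q\delta)^{-5/2}$ and $\tau=\lceil9N\Lambda^2/\delta^2\rceil$. Suppose $b\ge\max\{B,b_0\}$, where $b_0$ is a fixed polynomial in $N$, $\Lambda$, $1/\epsilon$ and $\ln(1/f)$. Then an $\epsilon$-differentially private scheme ensures, against every adversary,*
$$\mathbb EX\le(1+7\delta)f^kn\qquad\text{and}\qquad\mathbb ES\ge(1-9\delta)n.$$

The proof is in Appendix A.1. Since $\Lambda$ is exponential in $k$, Theorems 10 and 11 establish feasibility rather than a deployable protocol.

## 7 Conclusion

Against a fixed adversary, private and unattributed failure reports suffice to remove the aggregate advantage of path bias, provided few reports are false. In our model, Tor needs exactly an honest majority of guard and exit bandwidth. Mix networks of every length can tolerate a corrupt fifth, while long ones cannot in general tolerate more than a quarter against an adversary who sees routes. We conjecture that $1/4$ is the true threshold. It also remains open whether the cost can be made polynomial in both $N$ and $k$.

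## A Appendix

### A.1 Proofs of Theoretical Results

**Proof of Theorem 4.** Fix a set $D$ of routes, and consider adversaries for which no route of $D$ is clean. Each of them can fail exactly the attempts in $D$. The execution then has the same law for all of them.

If $\mathbb ES=0$, there is nothing to prove. Otherwise let $P(T)$ be the expected number of successes on $T$, divided by $\mathbb ES$. This is a distribution on $V\setminus D$ that does not depend on $A$, and $\mathbb EX=P(A)\,\mathbb ES$. In particular, if a random such adversary compromises every route outside $D$ with probability at least $p$, then some fixed one has $\mathbb EX\ge p\,\mathbb ES$.

*Part 1.* Choose integers $a<m$ with $a/m\le f$ and $(a-1)/(m-1)>1/k$. Give each position $m$ relays and mark one of them. Let $D$ contain only the route $T^*$ of marked relays. Consider all adversaries with $1\le|A_i|\le a$ for every $i$ that own a marked relay.

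Suppose $P(A)\le p_A$ for all of them. Taking every $A_i$ to be a singleton gives $P(T)\le\mu(T)$ whenever $T$ contains a marked relay.

Now choose a position $j$ uniformly. Let $A_j$ consist of its marked relay and $a-1$ random unmarked relays. Let every other $A_i$ consist of $a$ random unmarked relays. Put $\omega=(a/(m-1))^{k-1}$. The probability $\psi(T)$ that $T$ is compromised is

- $\psi_0=\omega(a-1)/(m-1)$ if $T$ has no marked relay;
- $\omega/k<\psi_0$ if it has exactly one;
- $0$ if it has more.

Therefore
$$\mathbb E_A[P(A)-p_A]=\sum_T(\mu(T)-P(T))(\psi_0-\psi(T))\ge\mu(T^*)\psi_0>0,$$
a contradiction. So $\max_AP(A)/p_A>1$ for every distribution $P$ on $V\setminus D$. By compactness, this maximum is bounded away from $1$.

*Part 2.* Give each position $m$ left and $m$ right relays. Let $D$ consist of the routes that use both sides. The adversary picks a side uniformly. In each position it owns that side and $\lfloor(2f-1)m\rfloor$ random relays of the other side.

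As $m\to\infty$, every route outside $D$ is compromised with probability tending to $(1+(2f-1)^k)/2$. By strict convexity, this exceeds $f^k$.

*Part 3.* Give each position $d$ blocks of $m$ relays, where $d$ and $m$ will depend only on $f$. The *word* of a route is its sequence of blocks, an element of $[d]^k$. Assume first that $d$ divides $k$.

For words $t,z$ that differ in every coordinate, call $x$ *good for $(t,z)$* if it agrees with $t$ in exactly $2k/d$ coordinates and with $z$ in exactly $k/d$. By the method of types [7], a uniform $x$ is good with probability at least $(k+1)^{-3}e^{-k\nu}$, where
$$\nu=\frac2d\ln2+\Big(1-\frac3d\Big)\ln\frac{d-3}{d-2}=\frac{2\ln2-1}d+O(d^{-2}).$$
Draw $M=\lceil(k+1)^3e^{k\nu}(2k\ln d+1)\rceil$ random codewords. A union bound over at most $d^{2k}$ pairs shows that some such list has a good codeword for every pair. Fix that list.

Let $D$ consist of the routes whose word agrees with every codeword in at least one coordinate. The adversary draws $x$ and $z$ independently and uniformly from the list. In position $i$ it owns block $x_i$, together with $\lfloor fdm\rfloor-m$ random relays outside blocks $x_i$ and $z_i$. Every route of $D$ agrees with $x$ somewhere, and so is not clean.

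Take a route outside $D$, with word $t$. Some codeword $z$ differs from $t$ everywhere, and some codeword $x$ is good for $(t,z)$. The adversary draws this pair with probability at least $M^{-2}$. Put $\alpha=\lfloor fdm\rfloor/m-1$. The route is therefore compromised with probability at least
$$p=M^{-2}\Big(\frac\alpha{d-1}\Big)^{k/d}\Big(\frac\alpha{d-2}\Big)^{k(1-3/d)}.$$
As $m\to\infty$, we have $\alpha\to fd-1$. At that value,
$$\lim_{k\to\infty}\frac1k\ln\frac p{f^k}=\frac{4-1/f-2\ln(4f)}d+O(d^{-2}).$$
The numerator vanishes at $f=1/4$ and has derivative $(1-2f)/f^2$. It is thus positive on $(1/4,1/2)$. Choose $d$ and then $m$ large enough that the limit is positive. Then $p\ge e^{ck}f^k$ for some $c>0$ and all large $k$.

If $d$ does not divide $k$, let $D$ ignore the last $k\bmod d$ positions. In each of them the adversary owns $\lfloor fdm\rfloor$ random relays. This costs only a constant factor. □

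**Proof of Theorem 6.** Generate an independent sequence of tickets in advance, and deal them in order. For $0\le x\le\mu(v)$, let $Z(j,v,x)$ count those among the first $j$ that have guard $v$ and $U<x$. It is binomial with mean $jx$.

By Bernstein's inequality [17], it deviates from its mean by more than $\delta jx+\lambda/2$ with probability at most $2e^{-\delta\lambda/6}$. Take a union bound over $v$, over $j\le\Gamma$, and over $x$ equal to $\mu(v)$ or to a multiple of $1/\Gamma$. Rounding $x$ to this grid changes $jx$ by at most $1$. So with probability at least $1-\beta/4$,
$$|Z(j,v,x)-jx|\le\delta jx+\lambda\quad\text{for all }j\le\Gamma,\ v,\ x.\tag{8}$$
Being uniform in $x$, this bound applies to adaptively chosen weights.

Run the induction of Theorem 5 with $\lambda$ in place of $L$ in (1) and (2). Only (1) for guards needs a new proof. Weights never increase, so the tickets held in epoch $t$ are the first $b$ valid ones in the sequence.

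By (8), the first $j\le\Gamma$ tickets contain at least $(1-\delta)jW_1-\delta b$ valid ones. By (3), this is at least $b$ for $j=\Gamma$. The last held ticket therefore has an index $j\le\Gamma$, and
$$j\le\frac{(1+\delta)b}{(1-\delta)W_1}.$$
By (8) again, guard $v$ has at most
$$\frac{(1+\delta)^2}{1-\delta}\,bP_t(v)+\lambda\le2bP_t(v)+\lambda$$
clients. This supplies (1), so the induction and the failure bound go through.

Summing the left side over corrupt guards, the expected compromised fraction is at most
$$\frac{(1+\delta)^2}{1-\delta}P_t(A)+\frac{N\lambda}b\le(1+5\delta)p_A+\frac{N\lambda}b.\qquad\square$$

**Proof of Theorem 11.** We use two known results.

- *Private query release* [1, 15]. Given $m$ records from a set $\mathcal X$ and $M\ge2$ functions $\mathcal X\to[0,1]$, all their averages can be released within $\alpha$, with probability $1-\beta'$, provided $m\ge C(\ln|\mathcal X|\ln M+\ln(1/\beta'))/(\epsilon\alpha^3)$. The release is $\epsilon$-differentially private under a change of one record.
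- *Hedge* [10, 16]. With $M$ experts and payoffs in an interval of length $r$, the average regret over $\tau$ rounds is at most $r\sqrt{(\ln M)/\tau}$, for every payoff sequence.

Our experts are the at most $2^N$ possible adversaries $A'$. Let $\pi_t$ be Hedge's distribution, $F_t=\mathbb E_{\pi_t}F_{A'}$ and $g_t=g_{F_t}$. Publish the distribution $P_t$ that Lemma 9 gives for $F_t$. Define the payoff
$$u_t(A')=\mathbb E_{P_t}F_{A'}-\frac\Lambda b\sum_{\text{reports }T\text{ in epoch }t}g_{A'}(T).$$

Pad or truncate each epoch's reports to $2b$ records, giving blank records the value $0$. Since $B\le b$, no admissible run is truncated. Release the averages of all $g_{A'}$ with $\alpha=\delta/\Lambda$ and $\beta'=\delta f^k/\tau$, and clip them to $[0,1]$. This determines $b_0$. Give Hedge the resulting payoff estimates. A report changes at most one record in one epoch, so the scheme is $\epsilon$-differentially private.

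Except with probability $\delta f^k$, all payoff estimates are within $2\delta$. Part 2 of Lemma 9 gives $\mathbb E_{P_t}F_{A'}\le1/(\theta q)\le\Lambda$. The estimates therefore lie in $[-2\Lambda,\Lambda]$, and the average regret for the true payoffs is at most $5\delta$.

Put $\kappa=(\theta q\delta)^{5/2}=1/(\delta\Lambda)$. Let $Y$ count the failed attempts with $g_t(T)\ge\kappa$. Since $\mathbb E_{P_t}F_t\le1$, Hedge's average payoff is at most $1-Y/(\delta n)$. By (5), the true adversary's average penalty is at most $\Lambda B/n\le\Lambda/\tau\le\delta$. Hence
$$\frac1\tau\sum_t\mathbb E_{P_t}F_A+\frac Y{\delta n}\le1+6\delta.$$
Both terms are nonnegative. Using (5) and adding the exceptional event gives $\mathbb EX\le(1+7\delta)f^kn$ and $\mathbb EY\le8\delta n$.

Finally, part 2 of Lemma 9 gives $P_t(g_t<\kappa)\le\kappa^\theta/(\theta q)=\delta$. The remaining failures therefore number at most $\delta n$ in expectation. □
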